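# HOW MANY PEOPLE MUST PAY FOR A CLASSIFIER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that selects a classifier from privately reported values of correctness must charge some participants to keep the reports truthful. Recent bounds on these charges hold on average, or require serving different classifiers to different people. We determine how many people must pay when one classifier is deployed and the bound must hold for every report profile and every random seed. For $K$ classifiers, a universally truthful mechanism obtains a $1-\varepsilon$ fraction of optimal welfare in expectation and never charges more than $\ln K/\varepsilon$ people, however many participate. For fixed $\varepsilon\le1/2$ and large $K$, this mechanism is optimal to within one payer. A second mechanism, based on critical percolation, attains the same leading constant in polynomial time. If any two classifiers disagree on at most a fraction $\Delta$ of a large cohort, a small additive loss $\varepsilon$ requires $\Theta(\Delta\ln K/\varepsilon)$ payers in the worst case. An infinite binary library admits a cap for every additive loss exactly when its VC dimension is finite. Finally, Gibbs selection can be implemented with one shared classifier and Poisson payment tails.

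## 1 INTRODUCTION

Choosing a classifier decides who receives a correct prediction. Accuracy auctions make this choice from participants' reported values and use payments to make the reports truthful (Sadi et al., 2026). The payments serve only as incentives, so the designer wants few people to bear them.

Two recent papers study this burden. Sadi et al. (2026) bound expected payments by a constant for regularized linear models, assuming bounded features, bounded density and nontrivial signal. *The Price of Predictive Multiplicity* (Anonymous, 2026), our starting point, shows that expected payments under Gibbs selection can diverge when optimal classifiers benefit different people. It also shows that a bounded mean can hide rare events in which half of the participants pay. Its remedies give up either the single classifier or truthfulness for every seed.

We ask whether a platform can deploy one nearly optimal classifier, remain truthful for every seed, and promise that at most $k$ people will ever pay. The classical approach runs the Vickrey–Clarke–Groves (VCG) mechanism on a random sample (Green & Laffont, 1977). By Hoeffding's inequality, $O(\ln K/\varepsilon^2)$ payers then suffice for additive loss $\varepsilon$. This is the best earlier cap we know of. It gives no nontrivial approximation ratio, because the sample can miss the few people with high values.

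We show that $\ln K/\varepsilon$ payers suffice, even for an approximation ratio of $1-\varepsilon$. Each classifier receives a random score that depends on the reports of all its beneficiaries, but whose realized value is witnessed by only $k$ of them. Only the witnesses of the winning score can be pivotal.

The paper makes four contributions. First, we determine the optimal number of payers over all universally truthful mechanisms (Section 3.1). Second, we attain it asymptotically in polynomial time (Section 3.3). Third, we show how it depends on predictive multiplicity and VC dimension (Section 4). Fourth, we recover the payment quantiles of independent Gibbs deployment with a single classifier (Section 5). The appendices contain complete proofs.

## 2 Problem Formulation

An *instance* consists of a library $H$ of $K\ge2$ classifiers and $n$ participants with public features and labels. Let $a_i(h)=\mathbf 1\{h(x_i)=y_i\}$ and $A_h=\{i:a_i(h)=1\}$. Participant $i$ has a private value $v_i\in[0,V]$, reports $b_i\in[0,V]$, and has utility $v_ia_i-p_i$. Write

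$$s_b(A)=\sum_{i\in A}b_i,\qquad s_b(h)=s_b(A_h),\qquad s_b^*=\max_h s_b(h).$$

The sets $A_h$ are arbitrary, so the model includes every binary single-parameter allocation problem with $K$ outcomes.

**Mechanisms.** A mechanism draws a seed $\omega$ independently of the reports and outputs one classifier $\hat h\in H$ and payments. It is *normalized* if a zero report always pays zero. It is *universally truthful* if truthful reporting is dominant for every seed. By Myerson (1981), these properties hold exactly when, for every seed, $a_i(\hat h)$ is nondecreasing in $b_i$, incorrectly classified participants pay nothing, and the others pay the critical value

$$p_i=\inf\{t: a_i(\hat h(t,b_{-i};\omega))=1\}.\tag{1}$$

Let $N=|\{i:p_i>0\}|$ and $R=\sum_ip_i$. A *$k$-payer mechanism* is normalized, is universally truthful, and has $N\le k$ for all $b$ and $\omega$. It therefore always has $R\le kV$.

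**Welfare guarantees.** A mechanism has *ratio* $1-\varepsilon$ if $\mathbb E_\omega s_b(\hat h)\ge(1-\varepsilon)s_b^*$ for all $b$. It has *additive loss* $\varepsilon$ if $\mathbb E_\omega s_b(\hat h)\ge s_b^*-\varepsilon nV$ for all $b$. The first guarantee implies the second. Let $k^*(K,\varepsilon)$ be the least $k$ such that every instance with $K$ classifiers has a $k$-payer mechanism with ratio $1-\varepsilon$.

**Certificates.** A *score on $A$* is a nondecreasing function $F(b)$ of the reports in $A$. A *certificate* for $F$ at $b$ is a set $S\subseteq A$ such that setting all reports outside $S$ to zero leaves $F(b)$ unchanged.

**Proposition 1** (Only certificates pay)**.** *Give each $h$ a score $F_h$ on $A_h$. Select the largest score, breaking ties in a fixed order, and charge critical values. This mechanism is normalized and truthful. Every payer belongs to every certificate of the winning score.*

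**Panel auctions.** Draw an independent $E_{\mathbf i}\sim\mathrm{Exp}(1)$ for each tuple, or *panel*, $\mathbf i\in A^k$. The *panel score of order $k$* on $A$ is

$$F(b)=\max_{\mathbf i\in A^k}\left(\frac{b_{i_1}\cdots b_{i_k}}{E_{\mathbf i}}\right)^{1/k},\tag{2}$$

with $F=0$ if $A$ is empty. The *panel auction* applies Proposition 1 to independent panel scores on the sets $A_h$. A maximizing panel is a certificate, so this is a $k$-payer mechanism. It selects $h$ with probability proportional to $s_b(h)^k$. This distribution and its expansion into tuples come from the Power mechanism of Fotakis et al. (2015).

## 3 The optimal number of payers

### 3.1 Matching bounds

The *group instance* has $K$ disjoint groups of $m$ participants, and each classifier is correct on exactly its own group. Put $c_k=(1+1/k)^k$.

**Theorem 1** (Payers and welfare)**.** *Let $k\ge1$ and $0<\varepsilon<1$.*

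*(a) The panel auction always has ratio $K^{-1/(k+1)}$. It has ratio $1-\varepsilon$ whenever*

$$K\le1+\frac{c_k\,(k\varepsilon+\varepsilon)}{(1-\varepsilon)^{k+1}}.\tag{3}$$

*(b) On the group instance with $m$ sufficiently large, no $k$-payer mechanism has ratio $1-\varepsilon$ if*

$$K>\frac{c_k\,(k\varepsilon+1)}{(1-\varepsilon)^{k+1}}.\tag{4}$$

The lower bound uses the cap at profiles that depend on the seed. Starting from a profile where a group wins, lower its members' reports until all remaining high bidders are pivotal. They all pay, so there are at most $k$ of them. If each member instead bids high with probability $x$, these bidders all stay high with probability at least $x^k$. This limits how sharply any mechanism can favor the best group.

**Corollary 1** (Optimality to within one payer)**.** *Let $\lambda=-\ln(1-\varepsilon)$. As $K\to\infty$, uniformly in $0<\varepsilon\le1/2$,*

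$$k^*(K,\varepsilon)+1=\left\lceil\frac{\ln K-\ln\ln K-1+\ln(\lambda/\varepsilon)+o(1)}{\lambda}\right\rceil.\tag{5}$$

*For each fixed $\varepsilon\le1/2$ and all large $K$, the panel auction has ratio $1-\varepsilon$ with at most $k^*(K,\varepsilon)+1$ payers.*

The bounds are close for small libraries too. For $K=16$, the library size in the experiments of Anonymous (2026), they give $21\le k^*(16,0.05)\le27$. Thus 27 payers secure 95% of optimal welfare in a cohort of any size.

The guarantee extends to populations. Let $W(h)=\mathbb E[v\mathbf 1\{h(X)=Y\}]$, and let the participants be iid and independent of $H$. Theorem 1(a) and the Hoeffding bound for a finite class give

$$\mathbb E\Big[\max_hW(h)-W(\hat h)\Big]\le V\sqrt{\frac{2\ln(2K)}{n}}+\frac{V\ln K}{k+1}.$$

A cap of $\lceil\sqrt{n\ln K}\rceil$ payers therefore preserves the usual statistical rate.

### 3.2 Limits of perturbed welfare maximization

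An *affine maximizer* selects the largest $\sum_iw_ib_ia_i(h)+o_h$, for fixed weights $w_i\ge0$, real offsets $o_h$ and a fixed tie order. For each seed, VCG, sampled VCG and the shared Gumbel mechanism of Anonymous (2026) have this form.

**Proposition 2** (Affine maximizers)**.** *On the group instance, a $k$-payer mechanism that is an affine maximizer for every seed has ratio at most $1/K+k/m$.*

Near a tie, every positively weighted member of the winning group pays. A cap therefore forces the mechanism to ignore almost everyone. On large cohorts, its worst-case ratio is no better than that of a uniformly random classifier.

### 3.3 A polynomial-time mechanism

The panel auction has a seed of exponential length. We can replace its panels by the paths of a small random graph.

Take layers $0,\dots,k$, with $k$ vertices in layer $0$ and $k^3$ in each later layer. From every vertex outside the last layer, draw two edges for each participant. Each edge $e$ independently receives a uniform endpoint in the next layer and a variable $U_e\sim\mathrm{Unif}(0,1)$. If $e$ belongs to participant $i(e)$, its *capacity* for $h$ is $b_{i(e)}a_{i(e)}(h)/(2U_e)$. The *percolation auction* applies Proposition 1 to

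$$F_h(b)=\max_{\text{paths from layer }0\text{ to layer }k}\ \ \min_{e\text{ on the path}}\ \frac{b_{i(e)}a_{i(e)}(h)}{2U_e}.\tag{6}$$

**Theorem 2** (Efficient selection)**.** *The percolation auction is a $k$-payer mechanism. Its classifier and exact payments can be computed from the seed and reports in $O(nKk^5)$ arithmetic operations. For $\varepsilon\le1/2$, it has ratio $1-\varepsilon$ whenever*

$$k\ge\frac{\ln K+\ln\ln(eK)+24}{-\ln(1-\varepsilon)}.$$

By Corollary 1, this threshold is $(1+o(1))k^*(K,\varepsilon)$ as $K\to\infty$.

Edges with capacity at least $s_b(h)/\mu$ behave like a branching process with mean offspring $\mu$. Started from $k$ vertices, its survival for $k$ generations changes from unlikely to likely in a window of width $O(1/k)$ around $\mu=1$. A path of $k$ people therefore certifies $s_b(h)$ to relative precision $O(1/k)$. A random sample of $k$ people gives only additive precision of order $1/\sqrt k$.

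## 4 Payers and the structure of the library

### 4.1 Predictive multiplicity

Classifiers in practical libraries often agree on most people. Adapting Marx et al. (2020), define the *discrepancy* of an instance as $\max_{h,g}|A_h\setminus A_g|/n$. It can be small even when every participant is disputed by some pair of classifiers.

**Theorem 3** (The price of discrepancy)**.** *Let $0<\varepsilon\le\Delta\le1/2$ and $\beta=\lceil4\ln(2K)/\varepsilon\rceil$.*

*(a) Every instance with discrepancy at most $\Delta$ and $n\ge2^{1/\Delta}\beta$ has a $2\lceil11\Delta\beta\rceil$-payer mechanism with additive loss $\varepsilon$.*

*(b) Suppose $\varepsilon<\Delta/256$ and $k<\Delta\lfloor\log_2K\rfloor/(256\varepsilon)$. There are arbitrarily large instances, with at most $K$ classifiers and discrepancy at most $\Delta$, on which no $k$-payer mechanism has additive loss $\varepsilon$.*

For $\varepsilon<\Delta/256$, the optimal cap on large cohorts is thus $\Theta(\Delta\ln K/\varepsilon)$. The mechanism uses nearly disjoint panels. If a member of the winning panel withdraws, the runner-up panel usually takes over. That member then pays only if the two classifiers disagree on their correctness.

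### 4.2 Infinite libraries

For a class $H$ of binary classifiers, let $\mathcal L_k(H)$ be the supremum, over instances, of the infimal additive loss of a $k$-payer mechanism.

**Theorem 4** (VC dimension)**.** *There is an absolute constant $C$ such that, if $H$ has VC dimension $d\ge1$ and $k\ge d$,*

$$\frac{d}{512k}\le\mathcal L_k(H)\le\frac{Cd}{k}\ln\frac{ek}{d}.$$

*For halfspaces in $\mathbb R^{d-1}$, also $\mathcal L_k(H)\le Cd\ln(2d)/k$. If the VC dimension is infinite, then $\mathcal L_k(H)\ge1/512$ for every $k$.*

Hence $\mathcal L_k(H)\to0$ exactly when the VC dimension is finite. Linear classifiers in fixed dimension need $\Theta(1/\varepsilon)$ payers. This requires no assumption on density or signal strength, and the benchmark is the best classifier for weighted accuracy itself.

## 5 Shared Gibbs deployment

Gibbs selection at temperature $T$ has law $q_b(h)\propto e^{s_b(h)/T}$. Anonymous (2026) studies a balanced profile with $T=n\tau$. For $c>1$, the $1-n^{-c}$ quantile of $R$ is linear in $n$ under one shared Gumbel draw. It is asymptotic to $cV\ln n/\ln\ln n$ when every participant receives an independent classifier. One classifier suffices for the smaller bound.

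**Theorem 5** (One classifier with Poisson tails)**.** *For every instance and $T>0$, there is a normalized, universally truthful mechanism that deploys one classifier with law $q_b$, and whose payer count is stochastically dominated by $\mathrm{Poisson}(s_b^*/T)$ at every $b$.*

With $T=n\tau$, the Poisson mean is at most $V/\tau$. The $1-n^{-c}$ quantile of $R\le VN$ is therefore at most $(1+o(1))cV\ln n/\ln\ln n$, for every library and profile.

Theorem 1 of Anonymous (2026) states that a continuous correctness response determines a participant's joint law of correctness and payment under normalized universal truthfulness. Our mechanism thus has the same individual laws as their blockwise auctions. Their lower bound for shared deployment assumes that identical participants receive equal bills in every realization. Theorem 5 shows that this assumption is essential.

## 6 Related work

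Green et al. (1976) found that total Groves payments can grow like $\sqrt n$, and Green & Laffont (1977) studied eliciting values from a sample. Our model is that of Sadi et al. (2026), in the finite-library form used by Anonymous (2026).

The closest technical work is Fotakis et al. (2015), on mechanisms that use verification in place of money and allow general valuations. They expand the Power and exponential rules into tuples of agents and verify a sampled tuple. Power verifies $\ln K/\varepsilon$ agents, has ratio $1-\varepsilon$, and is approximately truthful in expectation. Their exactly truthful variant with a worst-case bound verifies $O(\ln K/\varepsilon^2)$ agents, and their lower bound is $\Omega(\log K)$. Theorems 1(a) and 5 build on their expansions. We race the individual terms with fixed random variables, which makes the rule monotone for every seed and confines payments to one tuple.

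The thinning step in Theorem 1(b) is a case of an inequality for monotone families with small minterms (Friedgut et al., 2013, Theorem 2.1). Benjamini et al. (2005) used directed percolation on layered graphs to construct monotone functions that rarely read any given bit. The random offers in Theorem 3 resemble the random DNF of Talagrand (1996). Lemma 1 integrates by parts as in the fingerprinting lemma (Bun et al., 2017).

## 7 Discussion and Conclusion

Truthful selection of one nearly optimal classifier needs a number of payers that is independent of the cohort size. For fixed accuracy and large finite libraries, we have determined that number to within one.

Our welfare guarantees are expectations over the seed, while truthfulness and the caps hold for every seed. The mechanisms may bill identical participants differently in a given realization. Only the percolation auction is shown to run in polynomial time. We have not determined whether the logarithm in Theorem 4 is necessary for general VC classes.

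## A CERTIFICATES AND THE OPTIMAL NUMBER OF PAYERS

### A.1 Proof of Proposition 1

Suppose $h$ wins at $b$ and $i\in A_h$. Raising $b_i$ does not lower $F_h$, and it does not change the score of any classifier that is incorrect for $i$. Thus $h$ still outranks all such classifiers, and $i$ stays correct. The allocation is monotone, so (1) is normalized and truthful.

Suppose also that $i$ lies outside some certificate for $F_h$. Setting $b_i=0$ leaves $F_h$ unchanged, by monotonicity, and raises no other score. Hence $h$ still wins, and $p_i=0$. □

### A.2 Proof of Theorem 1

**Upper bound.** If $s_b(A)>0$, then $F^{-k}$ in (2) is a minimum of independent exponentials with total rate $\sum_{\mathbf i}b_{i_1}\cdots b_{i_k}=s_b(A)^k$. Therefore

$$F(b)=s_b(A)\,E^{-1/k},\qquad E\sim\mathrm{Exp}(1).\tag{A.1}$$

Assume $s_b^*>0$ and put $x_h=s_b(h)/s_b^*$. By independence, $h$ wins with probability proportional to $x_h^k$, so

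$$\frac{\mathbb E s_b(\hat h)}{s_b^*}=\frac{\sum_hx_h^{k+1}}{\sum_hx_h^k}.$$

Hölder's inequality gives $\sum_h x_h^k\le K^{1/(k+1)}(\sum_h x_h^{k+1})^{k/(k+1)}$. Since $\sum_h x_h^{k+1}\ge1$, the first claim follows.

Let $\gamma=1-\varepsilon$. The ratio is at least $\gamma$ exactly when $\sum_hx_h^k(x_h-\gamma)\ge0$. One optimal classifier contributes $\varepsilon$. Each other term is at least $-\gamma^{k+1}/((k+1)c_k)$, its value at the minimizer $x=\gamma k/(k+1)$. Condition (3) makes the sum nonnegative.

**Lower bound.** Fix a $k$-payer mechanism on the group instance with $m\ge2$, and let $x=\gamma k/(k+1)$. Under the law $P$, each participant independently bids *high* ($V$) with probability $x$ and *low* ($V/m$) otherwise. Choose $h$ with $P(\hat h=h)\le1/K$, where probabilities include the seed. Let $P_h$ be the same law, except that all of group $h$ bids high.

Fix the seed and the reports outside group $h$. Suppose $h$ wins when its whole group bids high. Choose an inclusion-minimal set $S$ of high bidders in that group at which $h$ wins. Each $i\in S$ becomes incorrect by bidding low, so pays at least $V/m>0$ at this profile. Hence $|S|\le k$.

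Now raise further members of the group one at a time. Each is correct before the change and, by monotonicity, after it. Only $h$ is correct for them, so $h$ keeps winning. Under $P$, all of $S$ bids high with probability at least $x^k$. Averaging over the seed and the outside reports gives

$$x^kP_h(\hat h=h)\le P(\hat h=h)\le1/K.$$

Under $P_h$ we have $s_b^*=Vm$. With $M=\max_{g\ne h}s_b(g)/(Vm)$,

$$\frac{s_b(\hat h)}{s_b^*}\le x+(1-x)\mathbf 1\{\hat h=h\}+|M-x|.$$

The law of large numbers gives $\mathbb E|M-x|\to0$ as $m\to\infty$, at a rate independent of the mechanism. The mechanism's ratio is therefore at most

$$x+\frac{1-x}{Kx^k}+o(1)=x+\frac{c_k(1+k\varepsilon)}{(k+1)K\gamma^k}+o(1).$$

Since $\gamma-x=\gamma/(k+1)$, condition (4) makes this less than $\gamma$ for large $m$. □

### A.3 Proof of Corollary 1

Put $u=(k+1)\lambda$ and $u_0=\ln K-\ln\ln K-1+\ln(\lambda/\varepsilon)$. The right sides of (3) and (4) are

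$$1+c_k\frac\varepsilon\lambda ue^u\qquad\text{and}\qquad c_k\Big(\frac\varepsilon\lambda u+1-\varepsilon\Big)e^u.$$

We have $1\le\lambda/\varepsilon\le2\ln2$ and $e(\varepsilon/\lambda)e^{u_0}=K/\ln K$. Fix $\delta>0$. If $u\ge u_0+\delta$, then $k\to\infty$ uniformly because $\lambda\le\ln2$. Thus $c_k\to e$, and the first expression is at least $(1-o(1))e^\delta K$. If $u\le u_0-\delta$, then $c_k\le e$ bounds the second by $(1+o(1))e^{-\delta}K$.

Let $k'$ be the least positive integer satisfying (3). For large $K$, Theorem 1 gives

$$\left\lceil\frac{u_0-\delta}{\lambda}\right\rceil\le k^*+1\le k'+1\le\left\lceil\frac{u_0+\delta}{\lambda}\right\rceil.$$

This proves (5). For fixed $\varepsilon$, choosing $2\delta<\lambda$ gives $k'\le k^*+1$. □

### A.4 Proof of Proposition 2

Fix the seed and restrict reports to $(0,V)^n$. Suppose group $h$ has more than $k$ positive weights. Let $\phi(b)$ be the objective of $h$ minus the largest other objective.

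If $\phi$ vanishes somewhere, slightly raise one positively weighted report in that group. Every positively weighted member then pays $b_i-\phi(b)/w_i>0$, contradicting the cap. By continuity, $\phi$ has constant sign, so $h$ is always selected or never selected. Consequently, the outcome depends on at most $k$ reports in each group.

Let everyone report a small $\delta>0$, and raise one uniformly chosen participant's report to $V/2$. This changes the outcome with probability at most $k/m$. The original outcome is correct for that participant with probability $1/K$. Expected welfare is thus at most $(V/2)(1/K+k/m)+m\delta$, while the optimum is at least $V/2$. Let $\delta\to0$. □

## B THE PERCOLATION AUCTION

### B.1 Tails of the score

Fix $b$ and $h$ with $s=s_b(h)>0$, and put $\xi_h=F_h(b)/s$. For $0<\mu\le2$, call an edge *open* if its capacity is at least $s/\mu$. An edge of participant $i$ is open with probability $\pi_i=\mu b_ia_i(h)/(2s)$, and $\sum_i\pi_i=\mu/2$. The event $\xi_h\ge1/\mu$ is the existence of an open path through all layers.

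**Upper tail.** Let $\mu=e^{-u}$ with $u>0$. Let $z_j$ be the probability that a given vertex in layer $k-j$ has an open path to layer $k$, so $z_0=1$. Condition on the fraction $\zeta$ of such vertices in layer $k-j$. A vertex in the preceding layer has such a path with probability

$$1-\prod_i(1-\pi_i\zeta)^2\le1-(1-\mu\zeta/2)^2.$$

The right side is concave in $\zeta$, and $\mathbb E\zeta=z_j$. Thus $z_{j+1}\le\mu z_j(1-\mu z_j/4)$, which implies $1/z_{j+1}\ge e^u/z_j+1/4$. Iterating,

$$\frac1{z_k}\ge\frac14\sum_{j=1}^ke^{uj}\ge\frac{e^{ku}-1}{4u}.$$

A union bound over the $k$ initial vertices, with $t=ku$, gives

$$\Pr(k\ln\xi_h\ge t)\le\frac{4t}{e^t-1}\le8te^{-t}\qquad(t\ge\ln2).\tag{B.1}$$

**Lower tail.** Let $\mu=e^u$ with $0<u\le\ln2$. Let $Z_j$ count the vertices in layer $j$ reached by open paths from layer $0$, so $Z_0=k$. Mark each vertex of layer $j+1$ independently with probability $\eta=1-e^{-u}$. Then $\mathbb E[e^{-uZ_{j+1}}\mid Z_j]$ is the conditional probability that no marked vertex is reached.

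Put $y=\mu Z_j/k^3$. Given $M$ marked vertices, this probability is at most $e^{-yM}$. Averaging over $M\sim\mathrm{Bin}(k^3,\eta)$ gives

$$\mathbb E[e^{-uZ_{j+1}}\mid Z_j]\le\exp\{-k^3\eta(1-e^{-y})\}.$$

The inequality $1-e^{-t}\ge te^{-t/2}$ gives $\eta\ge ue^{-u/2}$ and $1-e^{-y}\ge\min(y,u)e^{-u/2}$. Therefore

$$k^3\eta(1-e^{-y})\ge\min\{uZ_j,\ k^3u^2/2\}.$$

It follows that $\mathbb Ee^{-uZ_{j+1}}\le\mathbb Ee^{-uZ_j}+e^{-k^3u^2/2}$. Hence

$$\Pr(\xi_h<e^{-u})=\Pr(Z_k=0)\le e^{-ku}+ke^{-k^3u^2/2}.\tag{B.2}$$

### B.2 Proof of Theorem 2

**Payers.** The members of $A_h$ on an optimal path form a certificate of size at most $k$. Proposition 1 applies.

**Welfare.** Assume $s_b^*>0$. Classifiers with zero welfare have zero score and are omitted from the maxima below. Put $L=\ln K+\ln\ln(eK)$. By (B.1) and a union bound,

$$\mathbb E\max_h(k\ln\xi_h)_+\le L+8K(L+1)e^{-L}\le L+16.$$

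Let $h^*$ be optimal. Integrate (B.2), using the trivial bound for $u<1/k$ and $k^3u^2\ge k^2u$ otherwise. This gives

$$\mathbb E\min\{(-\ln\xi_{h^*})_+,\ln2\}\le\frac1k+\int_0^\infty\big(e^{-ku}+ke^{-k^2u/2}\big)\,du=\frac4k.$$

The hypothesis implies $k>34$, so (B.2) also gives $\Pr(\xi_{h^*}<1/2)\le2/k$.

Let $X=\max_h(\ln\xi_h)_++\min\{(-\ln\xi_{h^*})_+,\ln2\}$. When $\xi_{h^*}\ge1/2$, the inequality $F_{\hat h}\ge F_{h^*}>0$ implies $s_b(\hat h)\ge e^{-X}s_b^*$. Jensen's inequality and the hypothesis on $k$ yield

$$\frac{\mathbb Es_b(\hat h)}{s_b^*}\ge e^{-(L+20)/k}-\frac2k\ge(1-\varepsilon)\Big(1+\frac4k\Big)-\frac2k\ge1-\varepsilon.$$

**Computation.** The graph has $O(nk^4)$ edges. One dynamic program per classifier computes (6) and an optimal path. Only the members of the winning certificate need to be priced.

Consider such a member $i$. If every classifier is correct for $i$, then $p_i=0$. Otherwise let $g$ be the highest-ranked classifier that is incorrect for $i$. Neither $g$ nor $F_g$ depends on $b_i$. A classifier $h$ that is correct for $i$ outranks $g$ exactly when some path has all capacities at least $F_g$, with strict inequality if $g$ wins ties.

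Delete the other participants' edges that fail this test, and give their remaining edges cost zero. Give each edge of $i$ cost $2U_eF_g$. The infimal report at which $h$ outranks $g$ is the minimum, over paths, of the largest cost. One dynamic program computes it, and $p_i$ is the minimum over $h$. The total work is $O(nKk^5)$. □

## C DISCREPANCY AND VC DIMENSION

### C.1 A lower bound from shattering

Suppose $H$ shatters $d$ points. The *cube instance* places $m$ positive and $m$ negative participants at each point. We allow further participants who are correct under every classifier.

**Lemma 1.** *For every $k$-payer mechanism on the cube instance, some profile satisfies*

$$s_b^*-\mathbb Es_b(\hat h)\ge\frac{Vmd}{256}\cdot\frac{d}{\max(d,k)}-dV\sqrt m.$$

*Proof.* We may assume $k\ge d$, since raising the cap only admits more mechanisms. Let $w=d/(16k)$ and draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-w,w]$. Each positive participant at point $j$ independently reports $V$ with probability $1/2+\theta_j$, and $V/2$ otherwise. Negative participants report $3V/4$. Any further participants report zero.

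Let $g_j(\theta)$ be the probability of a positive prediction at point $j$. This event is increasing in each positive participant's report at that point. Differentiating the product measure (Russo's formula) shows that $(1/2+\theta_j)\partial_jg_j$ is the expected number of these participants who report $V$, are correct, and would be incorrect at $V/2$. All of them pay. Therefore $\partial_jg_j\ge0$ and $\sum_j\partial_jg_j\le4k$. Integration by parts gives

$$\sum_j\mathbb E[\theta_jg_j]=\sum_j\mathbb E\Big[\frac{w^2-\theta_j^2}{2}\,\partial_jg_j\Big]\le2w^2k.$$

Let $Y_j$ be the total positive report minus the total negative report at point $j$. A binomial variance bound gives $\mathbb E|Y_j-Vm\theta_j/2|\le V\sqrt m/4$. By shattering, the welfare loss equals $\sum_j\big[(Y_j)_+-Y_j\mathbf 1\{\hat h\text{ is positive at }j\}\big]$. Its expectation is at least

$$\frac{Vm}{2}\Big(\frac{dw}4-2w^2k\Big)-dV\sqrt m=\frac{Vmd^2}{256k}-dV\sqrt m.$$

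Some profile attains at least this average. □

### C.2 Proof of Theorem 3

**Construction.** Let $r=\lceil11\Delta\beta\rceil$ and fix a default classifier. The seed is a list of $4^\beta$ independent *offers*. An offer consists of a uniform classifier $h$ and $\beta$ independent *seats* $(i,t)$, with $i$ a uniform participant and $t$ uniform on $[-V,V]$. The offer is:

- *accepted* if $b_ia_i(h)\ge t$ at every seat;
- *admissible* if, for every $g$, fewer than $r$ seats are held by members of $A_h\setminus A_g$;
- *viable* if it is both accepted and admissible.

The seed is *bad* if, for some two offers, at least $r$ seats of one are held by people who also sit in the other. On a bad seed, or if no offer is viable, select the default. Otherwise select the classifier of the first viable offer. Charge critical values.

**Truthfulness and payers.** Admissibility and badness do not depend on reports. Raising $b_i$ can only add viable offers, and their classifiers are correct for $i$. The rule is therefore monotone.

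Nobody pays on a bad seed or when no offer is viable. Otherwise let $h$ be the classifier of the first viable offer. Let $g$ be that of the second, or the default if there is no second. A payer $i$ lies in $A_h$ and sits in the first viable offer. Fewer than $r$ such people also sit in the second. For any other payer, a zero report results in $h$ or $g$, so $i\in A_h\setminus A_g$. Admissibility allows fewer than $r$ of these. Hence $N\le2r$.

**Welfare.** Put $\sigma_h=s_b(h)/(nV)$ and $\sigma^*=\max_h\sigma_h$. An offer for $h$ is accepted with probability $((1+\sigma_h)/2)^\beta$. Given acceptance, its seats are independent, and each is held by any given participant with probability at most $2/n$. Its conditional probability of being inadmissible is at most

$$K\binom\beta r(2\Delta)^r\le K\Big(\frac{2e\Delta\beta}{r}\Big)^r\le K2^{-r}\le\frac12,$$

because $r\ge44\ln(2K)$.

First analyze the rule that ignores badness. Given that a viable offer exists, it selects $h$ with probability proportional to $\alpha_h(1+\sigma_h)^\beta$, where $1/2\le\alpha_h\le1$. Under this law,

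$$\mathbb E\Big(\frac{1+\sigma^*}{1+\sigma_h}\Big)^\beta\le2K.$$

Jensen's inequality gives

$$\mathbb E(\sigma^*-\sigma_h)\le2\,\mathbb E\ln\frac{1+\sigma^*}{1+\sigma_h}\le\frac{2\ln(2K)}\beta\le\frac\varepsilon2.$$

Each offer is viable with probability at least $2^{-\beta-1}$, so none is viable with probability at most $\exp(-2^{\beta-1})$. The seed is bad with probability at most

$$16^\beta\binom\beta r\Big(\frac\beta n\Big)^r\le32^\beta\,2^{-r/\Delta}\le2^{-6\beta}.$$

Each of these two probabilities is at most $1/\beta\le\varepsilon/4$. Adding the three contributions proves (a).

**Lower bound.** Let $d=\lfloor\log_2K\rfloor$ and use all $2^d$ labelings in the cube instance. Add always-correct participants until $n=\lceil dm/\Delta\rceil$. The discrepancy is at most $dm/n\le\Delta$. By Lemma 1, the additive loss is at least $\Delta d/(256\max(d,k))-o(1)$. This exceeds $\varepsilon$ for large $m$. □

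### C.3 Proof of Theorem 4

Lemma 1 with $n=2dm$ and $m\to\infty$ proves the lower bound. For infinite VC dimension, apply it with $d\ge k$. For the upper bounds, keep one classifier for each prediction vector on the instance.

**General classes.** Haussler (1995) proved that a family of binary vectors with VC dimension at most $d$ and pairwise normalized Hamming distances at least $\eta$ has at most $e(d+1)(2e/\eta)^d$ members. Choose a maximal such family $H'$ of prediction vectors, with $\eta=d/k$. It does not depend on the reports, and its optimal welfare is within $\eta nV$ of that of $H$. By Theorem 1(a), the panel auction on $H'$ has additive loss at most

$$\eta+\frac{\ln|H'|}{k}=O\Big(\frac dk\ln\frac{ek}d\Big).$$

**Halfspaces.** We use the container theorem of Braverman et al. (2019): *for any $n$ points in $\mathbb R^d$ and $0<\eta\le1/2$, there is a family of $(d/\eta)^{O(d)}$ subsets such that the set cut out by any halfspace lies in a member with at most $\eta n$ additional points.*

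Each prediction vector is realized by a hyperplane through no participant. Its error set is then cut out by an open halfspace from the points $y_i(x_i,1)\in\mathbb R^d$, with $y_i\in\{\pm1\}$. A small perturbation makes these points distinct and preserves all these finitely many error sets. Taking complements of containers gives, for each $j\ge1$, sets

$$I_j(h)\subseteq A_h,\qquad|A_h\setminus I_j(h)|\le4^{-j}n,$$

where $I_j(h)$ takes at most $(d4^j)^{O(d)}$ values as $h$ varies.

We chain these sets. Let $J=\lfloor\log_2k\rfloor$ and $D_j(h)=I_j(h)\setminus\bigcup_{\ell<j}I_\ell(h)$ for $1\le j\le J$. These disjoint subsets of $A_h$ satisfy $|D_j(h)|\le4^{1-j}n$ and miss at most $4n/k^2$ of its members. The number $M_j$ of possible sets $D_j(h)$ satisfies $\ln M_j=O(j^2d\ln(2d))$.

Put $k_j=\lfloor k2^{-j}\rfloor\ge k2^{-j-1}$. For each possible set $D$ at level $j$, let $G_{j,D}$ be the minimum of $V|D|$ and a panel score of order $k_j$ on $D$. Define $F_h=\sum_jG_{j,D_j(h)}$. This is a score on $A_h$. The union of the maximizing panels is a certificate of size at most $\sum_jk_j\le k$, so Proposition 1 gives a $k$-payer mechanism.

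For $x,y\in(0,B]$ we have $|x-y|\le B|\ln x-\ln y|$. Hence (A.1) gives

$$|G_{j,D}(b)-s_b(D)|\le\frac{V|D|\,|\ln E_{j,D}|}{k_j},\qquad E_{j,D}\sim\mathrm{Exp}(1).$$

The left side is zero when $s_b(D)=0$. Since $\Pr(|\ln E|>t)\le2e^{-t}$, we have $\mathbb E\max_D|\ln E_{j,D}|\le1+\ln(2M_j)$. Therefore

$$\frac{\mathbb E\max_h|F_h(b)-s_b(h)|}{nV}\le\frac4{k^2}+\frac8k\sum_{j\ge1}2^{-j}\big(1+\ln(2M_j)\big)=O\Big(\frac{d\ln(2d)}k\Big).$$

Maximizing $F_h$ has additive loss at most twice this amount. □

## D SHARED GIBBS DEPLOYMENT

**Proof of Theorem 5.** Draw an independent $E_{h,S}\sim\mathrm{Exp}(1)$ for every $h$ and every $S\subseteq A_h$. Apply Proposition 1 to

$$F_h(b)=\max_{S\subseteq A_h}\frac{\prod_{i\in S}(e^{b_i/T}-1)}{E_{h,S}}.$$

A maximizing set is a certificate. The winning pair $(h,S)$ has probability proportional to $\prod_{i\in S}(e^{b_i/T}-1)$. Summing over $S\subseteq A_h$ gives $e^{s_b(h)/T}$, so the selected classifier has law $q_b$.

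Given $h$, the product form shows that each $i\in A_h$ belongs to $S$ independently with probability $1-e^{-b_i/T}$. This is the probability that a $\mathrm{Poisson}(b_i/T)$ variable is positive. Thus $|S|$ is conditionally dominated by $\mathrm{Poisson}(s_b(h)/T)$, and hence by $\mathrm{Poisson}(s_b^*/T)$. Proposition 1 gives $N\le|S|$. □
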